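# Communication-free Collision Avoidance based on Moving Safe Sets: Asymptotically Optimal Random Transfers at Fixed Low Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized contingency MPC based on safe sets reserves for each agent a region in which it can stop. This paper shows that such reservations make a large swarm arbitrarily slow, whereas the absence of communication need not. The setting is the rest-to-rest transfer of $M$ agents between separated, evenly spread starts and goals in an obstacle-free cube of dimension $n\in\{2,3\}$, with exact dynamics and a common clock and frame. The bodies fill a small but fixed fraction of the volume. A deterministic rule with a sensing range of nine body radii is constructed that is collision-free for every assignment of goals. For a uniformly random assignment, with high probability, all agents reach their goals and follow their private straight-line references with position and velocity errors $O((\log M/M)^{1/(2n)})$. No centralized plan with bounded accelerations improves this by more than a polylogarithmic factor. For agents with quadratic drag and input and speed limits, the completion time on random assignments converges to the centralized optimum. With disjoint stopping regions, its expectation grows at least like $M^{1/(2n)}$. The construction uses moving safe sets obtained from lattices of matrices with non-vanishing determinant.

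**Keywords:** Multi-agent systems; Collision avoidance; Safe sets; Decentralized control; Nonlinear systems; Performance limits

## 1 Introduction

An agent that is alone in its workspace can drive straight to its goal at full speed. Among many other agents with unknown goals, it is expected to brake and swerve. The freeze-or-shift scheme of Studt and Schildbach [1] makes this safe without communication, but leaves open how much performance must be given up. This paper answers that question asymptotically for transfers in free space.

The regime of interest is a fixed volume fraction. There, for random goals, a typical agent on its own straight path would hit a number of other agents that grows without bound with the size of the swarm.

### 1.1 Literature overview

*Centralized planning*

Demaine et al. [4] reconfigure separated, speed-limited robots within a constant factor of the optimal time. For random instances on grids, asymptotic ratios of $3/2$ on squares [5] and $5/3$ on cubes [6] are known. These results allow much higher densities than those considered here. They require a planner that knows all goals, and they do not bound accelerations. Turpin et al. [7] obtain collision-free straight flights with a common time profile, but their planner chooses which robot receives which goal.

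*Decentralized approaches without communication*

The schemes in [1,2] keep a stopping maneuver of each agent inside its own safe set, and keep these sets disjoint. They guarantee recursive feasibility and safety, but not arrival. The sensing range in [2] exceeds the braking distance. The scheme in [3] instead separates braking trajectories step by step. Sharma et al. [8] determine the order of the transfer time for random planar missions when a speed-dependent safety distance is imposed.

*Timetables, sorting, and lattices*

Several known ideas enter the construction. Preset rhythms let traffic streams cross an intersection without stopping [9]. Robots can convey bits through visible motion [10]. Bitonic sorting [11] is efficient on meshes when the coordinate bits are interleaved [12]. Matrix lattices with non-vanishing determinant come from division algebras and are standard in space-time coding [13,14]. Kuperberg [15] packs pairwise nonparallel cylinders with positive density, whereas the tubes needed here must approximate *every* start–goal pair. The main lower bound uses the counting method of Kleitman and Winston [16,17].

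### 1.2 Contributions

The proposed rule retains disjoint safe sets and state-only information from [1]. The sets, however, travel with the agents on a public timetable. The central observation is that the relative angular momentum of two straight flights with a common time profile is proportional to a determinant. If this determinant is confined to nonzero integers in suitable units, the flights cannot meet.

Under the assumptions of Section 2 and below a fixed density threshold, the contributions are:

- **C1** Disjoint moving safe sets that approximate all straight flights to any accuracy, with total volume independent of that accuracy (Lemma 1).
- **C2** A communication-free rule that is safe for every assignment. For random assignments at fixed density, its tracking error tends to zero with high probability (Theorems 1 and 2).
- **C3** Lower bounds for centralized planners. At fixed density, they match the rule up to a constant for worst-case missions, and up to logarithms for random assignments under bounded acceleration (Theorem 3).
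- **C4** A speed limit for all schemes with disjoint stopping regions (Theorem 4).
- **C5** Asymptotic time optimality on random assignments for the continuous-time drag model of [1] (Corollary 2).

## 2 Preliminaries and problem statement

### 2.1 Notation

The workspace is $\mathcal W=[0,1]^n$ with $n\in\{2,3\}$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural. A *dyadic cube* of side $\ell=2^{-k}$ is a set $\ell(z+[0,1)^n)\subseteq\mathcal W$ with $z\in\mathbb Z^n$. An integer $m\ge2$ specifies the number of derivatives to be controlled. The positive constants $c,C$ may change from line to line and never depend on the number of agents.

### 2.2 Agent dynamics and constraints

Agent $i\in\{1,\dots,M\}$ obeys
$$\dot x_i=f_i(x_i,u_i),\qquad p_i=C_ix_i\in\mathbb R^n,\qquad x_i\in\mathcal X_i,\quad u_i\in\mathcal U_i .$$
Time is continuous, so that collisions cannot be hidden between samples. The rule below prescribes position curves. Corollaries 1 and 2 realize these curves by admissible inputs.

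Agent $i$ begins at rest at $s_i$ and has a private goal $g_i$. Its reference is
$$q_i(t)=(1-\theta(t))s_i+\theta(t)g_i .$$
The common profile $\theta:\mathbb R\to[0,1]$ has a Lipschitz derivative, equals $0$ for $t\le0$, and equals $1$ for $t\ge T$. It is otherwise arbitrary.

### 2.3 Collision model and objectives

Each body is a closed ball of radius $r$. A motion is *collision-free* if $\|p_i(t)-p_j(t)\|>2r$ for all $t$ and all $i\ne j$. Its tracking error is
$$E=\max_i\sup_{t\in[0,T]}\big(\|p_i(t)-q_i(t)\|+\|\dot p_i(t)-\dot q_i(t)\|\big).$$

**Assumption 1 (Exact execution).** The agents follow the prescribed curves without error.

**Assumption 2 (Information pattern).** The agents share a clock, a coordinate frame, and the design parameters. Each knows its own state and goal and can observe the positions of agents within distance $9r$. No identities or messages are available.

**Assumption 3 (Missions).** Let $M=N^n$ with $N\ge2$. Each of the $M$ half-open grid cubes of side $1/N$ contains exactly one start and one goal. The starts are pairwise at least $25r$ apart, and so are the goals. Bodies placed at these points lie in $\mathcal W$.

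An *assignment* is a bijection from the starts to the goals. A *random* assignment is a uniformly distributed one. The density parameter is
$$\rho=Nr,$$
so the bodies fill the fraction $\pi\rho^2$ or $\frac43\pi\rho^3$ of the workspace. Any axis-parallel cube of side $\ell$ contains at most
$$(N\ell+2)^n\tag{1}$$
starts, and at most as many goals.

## 3 Moving safe sets

Fix a power of two $L\le1$. The dyadic cubes of side $L$ are called *cells*. One safe set is provided for every ordered pair of cells.

**Lemma 1 (Timetable).** *There is a power of two $\kappa\le1$, depending only on $n$, with the following property. For every $L$, one can assign to each ordered pair of cells $(Q,Q')$ dyadic cubes $A_{QQ'}\subseteq Q$ and $B_{QQ'}\subseteq Q'$ of side $\kappa L^2$ such that, for every $\vartheta\in[0,1]$, the cubes*
$$S_{QQ'}(\vartheta)=(1-\vartheta)A_{QQ'}+\vartheta B_{QQ'}$$
*are pairwise disjoint.*

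There are $L^{-2n}$ such sets, each of volume $\kappa^nL^{2n}$. Their total volume is $\kappa^n$ for every $L$. Refining the timetable therefore costs no capacity, which is why the tracking error can vanish at fixed density.

## 4 Decentralized boarding and flight

### 4.1 Local exchange rule

Let $\sigma$ be the power of two in $(6r,12r]$. Dyadic cubes of side $\sigma$ are called *boxes*, and their centers are called *sites*. The next lemma lets agents reach their safe sets without knowing each other's goals.

**Lemma 2 (Exchange).** *Let $Q$ be a dyadic cube of side $\ell\ge\sigma$, and let $\tau>0$. Suppose that agents rest on distinct sites of $Q$. Each has a private target, which is a dyadic subcube of $Q$ of a commonly known side $\ell'\ge\sigma$. There is a rule of duration $\tau$, compatible with Assumption 2, with the following properties.*

*(i) For arbitrary targets, the agents remain at least $\sigma/3$ from each other and at least $\sigma/6$ from the complement of $Q$. They end on distinct sites. Their curves are smooth, have vanishing derivatives at both ends, and satisfy*
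$$\|p_i^{(k)}\|\le C\ell/\tau^k,\qquad 1\le k\le m,$$
*where $C$ depends only on $n$ and $m$.*

*(ii) If no subcube is the target of more agents than it has sites, every agent ends in its target.*

The rule executes a sorting network. In each comparison, an agent shows one bit by a short step, much like a turn indicator. Only positions are observed.

### 4.2 Closed-loop algorithm

Suppose that $\kappa L^2\ge\sigma$. Each safe set then has
$$K=(\kappa L^2/\sigma)^n$$
seats, namely the sites of $A_{QQ'}$ carried along with it. In every cell $Q$, fix a dyadic *staging cube* $H_Q$ of side $\kappa L$. It has $L^{-n}$ dyadic subcubes of side $\kappa L^2$. Label these as $H_{QQ'}$, one for each cell $Q'$.

**Algorithm 1 (Transfer with moving safe sets).** Execution starts at $t=-4\tau$. Step 5 occupies $[0,T]$, and every other step takes time $\tau$.

1. Move straight to the center of the current box.
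2. Run the exchange in the current cell $Q$, with target $H_Q$.
3. Run the exchange in $H_Q$, with the target labeled by the cell containing $g_i$.
4. Let $H_{QQ'}$ be the subcube now occupied. Run the exchange in $Q$, with target $A_{QQ'}$.
5. Translate together with $S_{QQ'}(\theta(t))$.
6. Run the exchange in $Q'$. The target is the box containing $g_i$ if $g_i\in Q'$, and the current box otherwise.
7. If the current box contains $g_i$, move straight to $g_i$. Otherwise remain at rest.

The staging cube ensures that every agent obtains some seat, even if its preferred safe set is overbooked. No other agent is observed during Step 5.

## 5 System-theoretic analysis

This section states the guarantees of Algorithm 1 and then the corresponding limits. All proofs are given in the Appendix.

**Theorem 1 (Collision avoidance and arrival).** *Let Assumptions 1–3 hold, let $\kappa L^2\ge\sigma$, and suppose that each cell contains at most $K/L^n$ starts.*

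*(i) For every assignment, Algorithm 1 is collision-free and keeps all bodies in $\mathcal W$.*

*(ii) Suppose in addition that*
$$\#\{i:s_i\in Q,\ g_i\in Q'\}\le K\quad\text{for all cells }Q,Q'.\tag{2}$$
*Then every agent rests at its goal at time $T+2\tau$, and $\|p_i-q_i\|\le\sqrt nL$ throughout. For $1\le k\le m$,*
$$\|p_i^{(k)}(t)-q_i^{(k)}(t)\|\le\begin{cases}2\sqrt n\,L\,|\theta^{(k)}(t)|,&t\in[0,T],\\ CL/\tau^k,&t\notin[0,T],\end{cases}\tag{3}$$
*wherever $\theta^{(k)}$ exists. In particular, $E\le CL$ with $C$ depending on $n$ and $\theta$.*

**Theorem 2 (Performance at fixed density).** *Let Assumptions 1–3 hold with $\rho\le\rho_0:=\kappa/324$. For each of the following choices of $L$, Algorithm 1 is collision-free for every assignment.*

*(a) Let $L$ be the least power of two not below $\max\{24\rho/\kappa,\sqrt{48r/\kappa}\}$. Then (2) holds for every assignment. All agents arrive, and*
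$$E\le C(\rho+\sqrt r).$$

*(b) Let $L$ be the least power of two not below $(\log M/M)^{1/(2n)}$. Then a random assignment satisfies (2) with probability at least $1-1/M$. In that event all agents arrive, and*
$$E\le C\,(\log M/M)^{1/(2n)} .$$

The next theorem applies to planners that know all goals and may use curved paths.

**Theorem 3 (Limits of centralized planning).** *Let $\rho\le\rho_0$.*

*(a) There is a mission satisfying Assumption 3 for which every collision-free motion has $E\ge\rho/2$.*

*(b) Fix $\rho$, $\theta$, and $a>0$. There is $c>0$ such that the following holds for all sufficiently large $N$ and all starts and goals satisfying Assumption 3. For a random assignment, with probability at least $1-e^{-M}$, every collision-free motion with $a$-Lipschitz velocities has*
$$E\ge c\,M^{-1/(2n)}/\log^2M .$$

Thus Theorem 2(a) is optimal up to a constant whenever $rN^2\ge1$, since then $\sqrt r\le\rho$. This includes all large swarms at fixed density. The exponent $1/(2n)$ in Theorem 2(b) is also optimal.

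**Definition 1 (Disjoint stopping regions).** A motion has *disjoint stopping regions* if, at every time, there are pairwise disjoint sets $S_i$ such that agent $i$ has an admissible maneuver from its current state to rest during which its body stays in $S_i\cap\mathcal W$.

This is the certificate of [1,2] when their containment constraints are also enforced between sampling instants. It does not cover the time-indexed separation of [3].

**Theorem 4 (Cost of stopping regions).** *Let Assumption 3 hold, and suppose that all admissible trajectories satisfy $\|\ddot p_i\|\le a$. Every motion with disjoint stopping regions, of any shape, obeys*
$$\frac1M\sum_i\|\dot p_i(t)\|\le\sqrt{\frac{a}{\rho^{n-1}N}}\qquad\text{for all }t .$$
*For a random assignment and $N\ge8$, the expected completion time is therefore at least $\frac3{32}\sqrt{\rho^{n-1}/a}\;M^{1/(2n)}$.*

The bounds (3) transfer to nonlinear agents whose position is a flat output. The agents need not know each other's models.

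**Corollary 1 (Flat nonlinear agents).** *Suppose that a $C^m$ position curve $p$ of agent $i$ is realized by $(x_i,u_i)=\Phi_i(p,\dot p,\dots,p^{(m)})$, and let $\theta\in C^m$. Suppose that, within a fixed distance $\eta>0$ of all points $(q_i,\dots,q_i^{(m)})(t)$, the maps $\Phi_i$ have a common Lipschitz constant and take values in $\mathcal X_i\times\mathcal U_i$. Under the hypotheses of Theorem 1(ii), with $\tau=1$ and $L$ sufficiently small, all state and input constraints hold. States and inputs differ from their reference values by at most $CL$.*

## 6 Minimum-time transfer with quadratic drag

Consider the continuous-time model underlying the simulations in [1], here in dimension two or three:
$$\ddot p_i=u_i-c_d\|\dot p_i\|\dot p_i,\qquad\|u_i\|\le a_{\max},\qquad\|\dot p_i\|\le v_{\max},\tag{4}$$
with $c_d\ge0$. Let $T_{\rm opt}$ be the infimum of the completion times of all admissible collision-free centralized plans for a given assignment. No margin on the constraints is needed in the following result.

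**Corollary 2 (Asymptotic time optimality).** *Let Assumptions 1–3 hold for (4), with fixed $\rho\le\rho_0$ and $L$ as in Theorem 2(b). One can choose $\theta$ and $\tau$, independently of the assignment, such that Algorithm 1 always satisfies (4) and is collision-free. For a random assignment, with probability tending to one as $M\to\infty$, all agents arrive within a total time*
$$T+6\tau\le T_{\rm opt}+C\,(\log M/M)^{1/(4n)} .$$
*Moreover, $T_{\rm opt}$ converges in probability to the minimum rest-to-rest time of a single agent over the distance $\sqrt n$.*

Theorem 4 applies to (4) with $a=a_{\max}+c_dv_{\max}^2$. On the same missions, disjoint stopping regions thus lose a factor of order at least $M^{1/(2n)}$ in expectation, even under centralized control.

**Remark 1 (Scope).** The results are asymptotic, and the constants have not been optimized. For $n=2$, the proof gives $\kappa=2^{-8}$ and $\rho_0\approx1.2\cdot10^{-5}$, which is far below practical densities. Safety also relies on every agent keeping the timetable, since an individual emergency stop in flight is not protected. By Theorem 4, protecting such stops through disjoint regions is incompatible with bounded completion time.

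## 7 Conclusions and outlook

For random transfers in a free cube at a small fixed density, agents that do not communicate and see only a few body radii can asymptotically match a centralized planner. They attain its completion time for the drag model and its tracking error up to logarithms. In this setting, the unbounded slowdown of safe-set schemes is caused by their stopping certificate.

Open problems include the largest density at which these conclusions hold, obstacles, curved references, and tolerance to failing agents.

# Appendix

## A Proof of Lemma 1

The first step is to exhibit a full-rank lattice $\Lambda\subset\mathbb R^{n\times n}$ with
$$|\det X|\ge1\quad\text{for all }X\in\Lambda\setminus\{0\}.\tag{A.1}$$
Both examples are classical and are verified for completeness.

**Dimension two.** Take the matrices
$$X=\begin{pmatrix}k_1+\sqrt3k_3&-k_2+\sqrt3k_4\\k_2+\sqrt3k_4&k_1-\sqrt3k_3\end{pmatrix},\qquad k\in\mathbb Z^4 .$$
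They form a full-rank lattice, and $\det X=k_1^2+k_2^2-3(k_3^2+k_4^2)$ is an integer. A sum of two squares is divisible by $3$ only if both squares are. Hence $\det X=0$ forces $3\mid k_1,k_2$, and then $3\mid k_3,k_4$. Infinite descent gives $k=0$.

**Dimension three.** Let $\omega=2\cos(2\pi/7)$, with minimal polynomial $x^3+x^2-2x-1$, and let $\mathcal O=\mathbb Z[\omega]$. A prime denotes the automorphism $\omega\mapsto\omega^2-2$, which has order three. Take
$$X=\begin{pmatrix}\alpha&\beta&\gamma\\2\gamma'&\alpha'&\beta'\\2\beta''&2\gamma''&\alpha''\end{pmatrix},\qquad\alpha,\beta,\gamma\in\mathcal O .$$
The map $\alpha\mapsto(\alpha,\alpha',\alpha'')$ embeds $\mathcal O$ as a full-rank lattice in $\mathbb R^3$, so these matrices form a full-rank lattice. With the integer-valued norm $\operatorname{Nm}\alpha=\alpha\alpha'\alpha''$ and trace $\operatorname{Tr}\alpha=\alpha+\alpha'+\alpha''$, expansion gives
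$$\det X=\operatorname{Nm}\alpha+2\operatorname{Nm}\beta+4\operatorname{Nm}\gamma-2\operatorname{Tr}(\alpha\beta'\gamma'')\in\mathbb Z .$$
The minimal polynomial is irreducible modulo $2$, so $\mathcal O/2\mathcal O$ is a field. An element of even norm therefore lies in $2\mathcal O$. If $\det X=0$, reduction modulo $2$, $4$, and $8$ shows in turn that $\alpha$, $\beta$, and $\gamma$ lie in $2\mathcal O$. Infinite descent gives $X=0$.

**Choice of the safe sets.** Choose $\zeta\in(0,1]$ such that $\zeta\Lambda$ meets every translate of $[0,1)^{n\times n}$. For $n=2$, rounding real coefficients $k$ changes each entry by less than $3/2$, so $\zeta=1/3$ works. Let $\kappa$ be the largest power of two not exceeding $\zeta^n/24$.

For each pair $(Q,Q')$, choose a matrix in $L\zeta\Lambda$ with first column $s\in Q$ and second column $g\in Q'$. If $n=3$, require its third column to lie in $[0,L)^3$. Let $A_{QQ'}$ and $B_{QQ'}$ be the dyadic cubes of side $\kappa L^2$ containing $s$ and $g$. Then $S_{QQ'}(\vartheta)$ is a cube of the same side that contains $y(\vartheta)=(1-\vartheta)s+\vartheta g$.

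**Disjointness.** Consider two different pairs, and write $\Delta$ for differences between them. Their matrices differ, so (A.1) gives $|\det\Delta X|\ge(\zeta L)^n$.

Replacing the columns $(\Delta s,\Delta g)$ by $(\Delta y(\vartheta),\Delta g-\Delta s)$ preserves the determinant. The new second column has norm at most $2\sqrt n$. The third, if present, has norm at most $\sqrt3L$. Hadamard's inequality yields
$$(\zeta L)^n\le6L^{n-2}\|\Delta y(\vartheta)\| .$$
Hence $\|\Delta y(\vartheta)\|\ge4\kappa L^2$. This exceeds the sum $2\sqrt n\,\kappa L^2$ of the diameters of the two cubes. ∎

## B Proof of Lemma 2

The following property of Batcher's bitonic network [11] is used. It sorts $2^d$ keys, indexed by $d$-bit integers, in a fixed sequence of stages. Each stage selects one bit $b\in\{0,\dots,d-1\}$ and pairs the indices that differ only in that bit. It then puts each pair in a predetermined order, ascending or descending. Bit $b$ is selected in $d-b$ stages.

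**Reduction to sorting.** Number the $2^\nu$ sites of $Q$ by interleaving the binary digits of their coordinates. Changing bit $b$ from $0$ to $1$ then translates a site along a coordinate direction $e$ by
$$\ell_b=2^{\lfloor b/n\rfloor}\sigma\le\ell\,2^{-(\nu-b)/n}.\tag{B.1}$$
A *$d$-block* is a set of $2^d$ sites whose indices agree in all bits $b\ge d$. Each target is a $d_0$-block, where $2^{d_0}=(\ell'/\sigma)^n$.

For $d=\nu,\nu-1,\dots,d_0+1$, sort all $d$-blocks in parallel. The key of an agent is bit $d-1$ of the indices in its target. An empty site has key $1/2$.

Assume the hypothesis of (ii), and suppose that each agent is in the $d$-block containing its target. This is true for $d=\nu$. Each half of a $d$-block is a union of $d_0$-blocks, so at most $2^{d-1}$ of its agents have key $0$, and at most $2^{d-1}$ have key $1$. After sorting, the former lie in the lower half and the latter in the upper half. Induction proves (ii).

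**Realization of a stage.** Put $w=\sigma/3$, and fix a coordinate direction $e'$ orthogonal to $e$. Call an agent *upper* or *lower* according to whether bit $b$ of its site is $1$ or $0$. A stage consists of nine synchronized straight moves.

- Move 1: upper agents move by $we'$.
- Move 2: upper agents move by $-\ell_be$, into the box of the paired site.
- Move 3: each agent moves by $-we$ if its key is $0$, and by $we$ if its key is $1$.
- Moves 4–6: moves 3, 2, and 1 are reversed.
- Move 7: agents that must change site move by $we'$ if upper, and by $-we'$ if lower.
- Move 8: these agents move by $-\ell_be$ if upper, and by $\ell_be$ if lower.
- Move 9: these agents move to the centers of their new boxes.

After move 3, each agent inspects its current box. Its partner, if present, is within distance $\sqrt5w<9r$, and its position reveals its key. Both agents thus reach the same decision, which is to change sites exactly when the keys are strictly out of order.

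In all moves other than 2, 5, and 8, each coordinate of an agent stays within $w$ of the center of its box. Agents in different boxes are then at least $\sigma-2w=w$ apart. During these moves, two agents share a box only in moves 3 and 4, where their $e'$-coordinates differ by $w$.

In moves 2, 5, and 8, two agents either have equal velocities, so that their distance is unchanged, or their $e'$-coordinates differ by a nonzero multiple of $w$. In every move, the distance to the complement of $Q$ is at least $\sigma/2-w=\sigma/6$. Each stage permutes the contents of the sites, whatever the keys.

**Timing.** Bit $b$ is selected in at most $(\nu-b)^2$ stages overall. Give each move of such a stage the duration
$$\tau_b=\frac\tau Z\,2^{-(\nu-b)/(nm)},\qquad Z=9\sum_{j\ge1}j^22^{-j/(nm)}<\infty .$$
The total duration is at most $\tau$, and the agents wait for the remainder. Execute all moves with one rescaled smooth monotone step function whose derivatives vanish at both ends. By (B.1), for $1\le k\le m$,
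$$\|p_i^{(k)}\|\le C\frac{\ell_b}{\tau_b^k}\le CZ^k\frac{\ell}{\tau^k}\,2^{-(\nu-b)(1-k/m)/n}\le C\frac\ell{\tau^k}.$$
This proves (i). ∎

## C Proof of Theorem 1 and Corollary 1

**Safety.** Since $\sigma/3>2r$, it suffices to keep all distances at least $\sigma/3$. In Step 1, each agent moves by at most $\sqrt n\sigma/2$. Distances therefore remain at least $25r-\sqrt3\sigma\ge\sigma/3$. In particular, the agents reach distinct sites.

Steps 2–4 and 6 are safe by Lemma 2(i). This includes agents in different cells, because each keeps the clearance $\sigma/6$.

Step 2 places all agents of $Q$ in $H_Q$, which has $K/L^n$ sites. They remain there during Step 3. In Step 4, the targets $A_{QQ'}$ are distinct by Lemma 1. Each is requested only by the at most $K$ occupants of $H_{QQ'}$. Hence every agent obtains a seat.

In Step 5, agents in the same safe set keep their distance. Agents in different safe sets are at least $\sigma$ apart, because the sets are disjoint and each seat is at least $\sigma/2$ from the boundary of its set. The flight ends on distinct sites.

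In Step 7, two moving agents are separated as in Step 1. A moving agent stays in its box and is thus at least $\sigma/2$ from every other site.

The bodies remain in $\mathcal W$ during the exchanges because $r<\sigma/6$, and during the other steps by convexity. This proves (i).

**Arrival.** Under (2), Step 3 succeeds, so each agent flies to the cell of its goal. The goals lie in distinct boxes, so Step 6 succeeds as well. Step 7 completes the transfer.

Let $y_i,y_i'$ be the endpoints of the flight of agent $i$. On $[0,T]$,
$$p_i-q_i=(1-\theta)(y_i-s_i)+\theta(y_i'-g_i),$$
and both differences on the right have norm at most $\sqrt nL$. Outside $[0,T]$, the reference is constant and lies in the same cell as $p_i$. Use the step function of Appendix B in Steps 1 and 7. Differentiation and Lemma 2(i) then give (3), which proves (ii).

For Corollary 1, the bounds in (ii) place $(p_i,\dots,p_i^{(m)})$ within $CL$ of $(q_i,\dots,q_i^{(m)})$. Once $CL\le\eta$, the claims follow from the hypotheses on $\Phi_i$. ∎

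## D Proof of Theorem 2

In both cases $L\le1$, and $K^{1/n}\ge\kappa L^2/(12r)$.

**(a)** The choice of $L$ gives $\kappa L^2/(24r)\ge\max\{NL,2\}$. Hence $K\ge(NL+2)^n$, and in particular $\kappa L^2\ge\sigma$. By (1), every cell contains at most $K$ starts. All hypotheses of Theorem 1 follow, and $L\le C(\rho+\sqrt r)$.

**(b)** Here $NL\ge1$, so a cell contains at most $D=(3NL)^n$ starts and at most $D$ goals. Since $\rho\le\kappa/324$,
$$K\ge27^nML^{2n}\ge27^n\log M .$$
It follows that $\kappa L^2\ge\sigma$ and $K/L^n\ge D$. Theorem 1(i) therefore applies to every assignment.

Fix $(Q,Q')$. Any $K$ specified starts all receive goals in $Q'$ with probability at most $(D/M)^K$. A union bound over the $K$-element sets of starts in $Q$ bounds the probability that this pair violates (2) by
$$\left(\frac{eD^2}{KM}\right)^K\le\left(\frac e{3^n}\right)^K\le e^{-K}\le M^{-2}.$$
There are $L^{-2n}\le M$ pairs. Another union bound and Theorem 1(ii) complete the proof. ∎

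## E Proof of Theorem 3

**(a)** Put the starts at the centers of the grid cubes, and let $g_i$ be the reflection of $s_i$ through the center of $\mathcal W$. When $\theta=1/2$, all references coincide. The $M$ disjoint bodies then lie in a ball of radius $E+r$. Comparing volumes gives $E\ge(N-1)r\ge\rho/2$.

**(b)** The proof shows that the states of every collision-free swarm lie in one of few small subsets of phase space. A random assignment is unlikely to fit any of them.

Constants may depend on $n,\rho,a,\theta$, and $N$ is large. Put
$$\delta=c_0N^{-1/2}/\log^2N,$$
where $c_0\le1$ is chosen at the end and does not affect the other constants. Fix $t_0\in(0,T)$ with $0<\theta(t_0)<1$ and $\dot\theta(t_0)\ne0$. Let $h=\sqrt{r/a}$ and $\xi=r/8$. For large $N$, one has $t_0+h<T$.

**A conflict graph.** Let $\mathcal V$ consist of the pairs $(x,v)\in\xi\mathbb Z^n\times(\xi/h)\mathbb Z^n$ with $\|x\|,\|v\|\le C$. Choose this bound so that $\mathcal V$ contains the nearest-point rounding $(x_i,v_i)$ of $(p_i(t_0),\dot p_i(t_0))$ whenever $E\le1$. Then $\log(|\mathcal V|+1)\le C\log N$.

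Join two distinct vertices if $\|\Delta x+u\Delta v\|\le r/2$ for some $u\in[0,h]$. For a motion with $a$-Lipschitz velocities and $u\in[0,h]$,
$$\|p_i(t_0+u)-x_i-uv_i\|\le2\xi+ah^2/2=3r/4 .$$
Agents with equal or adjacent rounded states would thus come within distance $2r$. The rounded states of a collision-free motion with $E\le\delta$ therefore form an independent set.

**Large vertex sets have large degrees.** Let $J\ge1$ be an integer, and put $u_j=jh/J$ for $1\le j\le J$. Partition $\mathbb R^n$ into half-open grid cubes of side $\xi$, called bins. The points $x+u_jv$ meet at most $P$ bins, where $P=\lceil CM\rceil\ge M$.

Let $U\subseteq\mathcal V$. For each $j$, the Cauchy–Schwarz inequality gives at least $|U|^2/P$ ordered pairs in $U$, including diagonal pairs, that share a bin at time $u_j$.

Call a pair *slow* if $\|\Delta v\|_\infty<2J\xi/h$, and *fast* otherwise. For a given bin, time, and velocity, there is at most one possible $x$. Hence at most $(4J)^n|U|$ of the counted pairs are slow. If
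$$|U|\ge R:=2P(4J)^n,$$
at least $|U|^2/(2P)$ of them are fast.

A fast pair shares a bin at no more than one of the times $u_j$. Indeed, between two such times its relative position changes by at least $2\xi$ in the maximum norm. Distinct vertices that share a bin are adjacent, since $\sqrt n\xi<r/2$. Summing over $j$ shows that the subgraph on $U$ has a vertex of degree at least $\beta|U|$, where $\beta=J/(2P)$.

**Few sets cover all independent sets.** Fix an ordering of $\mathcal V$. Given an independent set $I$, run the procedure of Kleitman and Winston [16,17], starting from $U=\mathcal V$ and $F=\emptyset$. While $|U|\ge R$, select the first vertex of maximum degree in the subgraph on $U$. If it belongs to $I$, add it to $F$ and delete it and its neighbors from $U$. Otherwise delete only that vertex.

At termination, $I\subseteq F\cup U$. The run can be reconstructed from the final set $F$, because a selected vertex belongs to $I$ exactly when it belongs to $F$. Each addition to $F$ multiplies $|U|$ by at most $1-\beta$, so
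$$|F|\le f:=1+\beta^{-1}\log|\mathcal V|\le1+CM(\log N)/J .$$
Choose $J=\lceil C_1\log^2N\rceil$ with $C_1$ sufficiently large. The number of possible sets $F$ is then at most $(|\mathcal V|+1)^f\le e^M$.

Consequently, there is a family of at most $e^M$ vertex sets, each of size at most $R+f\le CM\log^{2n}N$, such that every independent set lies in one of them. The family does not depend on the assignment.

**A random assignment fits none of these sets.** Call a start–goal pair $(s,g)$ *compatible* with $(x,v)$ if
$$\|(1-\theta(t_0))s+\theta(t_0)g-x\|\le\delta+\xi,\qquad\|\dot\theta(t_0)(g-s)-v\|\le\delta+\xi/h .$$
If $E\le\delta$, each $(s_i,g_i)$ is compatible with $(x_i,v_i)$.

For large $N$, one has $\xi\le1/N\le\delta$ and $\xi/h\le CN^{-1/2}$. The two inequalities confine $g$ to a ball of radius $CN^{-1/2}$. Given $g$, the first confines $s$ to a ball of radius $C\delta$. By (1), one vertex is compatible with at most
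$$CN^{n/2}(N\delta)^n=Cc_0^nM/\log^{2n}N$$
pairs. The vertices of one member of the family are thus compatible with at most $Cc_0^nM^2$ pairs. Choose $c_0$ so that this is at most $e^{-3}M^2$.

For a fixed member, let $d_i$ count its compatible pairs with start $s_i$. The probability that a random assignment uses only compatible pairs is at most
$$\frac{\prod_id_i}{M!}\le\frac{(e^{-3}M)^M}{(M/e)^M}=e^{-2M},$$
by the inequality of arithmetic and geometric means. After a union bound over the family, a motion of the stated kind with $E\le\delta$ exists with probability at most $e^{-M}$. Since $M=N^n$, the claim follows. ∎

## F Proof of Theorem 4

An agent with velocity $v\ne0$ advances at least $\|v\|^2/(2a)$ in the direction of $v$ before it can be at rest. Consider any hyperplane orthogonal to $v$ that its center crosses during the maneuver. The region swept by its body meets this hyperplane in a set containing an $(n-1)$-dimensional ball of radius $r$, whose measure is at least $2r^{n-1}$.

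By Fubini's theorem, the swept region has volume at least $r^{n-1}\|v\|^2/a$. These regions are disjoint subsets of $\mathcal W$, so
$$\sum_i\|\dot p_i\|^2\le a/r^{n-1}.$$
The speed bound follows from the Cauchy–Schwarz inequality and $Mr^{n-1}=\rho^{n-1}N$.

For $N\ge8$, (1) shows that at most $(N/4+2)^n\le M/4$ goals lie within distance $1/8$ of a given start. The expected mean start–goal distance is thus at least $3/32$. Integrating the speed bound proves the second claim. ∎

## G Proof of Corollary 2

Let $T^*(d)$ be the infimum of the times in which a single agent (4) in $\mathbb R^n$ can move from rest to rest between two points at distance $d$. Concatenation shows that $T^*$ is subadditive. A rescaled smooth step gives $T^*(d)\le C\sqrt d$ for $d\le\sqrt n$.

**Admissible flights.** Take such a motion for $d=\sqrt n$ with duration $T\le T^*(\sqrt n)+\sqrt L$, and let $z(t)$ be its arc length. Then $z(T)\ge\sqrt n$, $0\le\dot z\le v_{\max}$, and $|\ddot z+c_d\dot z^2|\le a_{\max}$ almost everywhere. Since $\dot z(0)=0$, it follows that $c_d\dot z^2\le a_{\max}$.

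For $\mu\in[0,1]$, straight motion with profile $\mu z$ requires the scalar input
$$\mu\ddot z+c_d\mu^2\dot z^2=\mu(\ddot z+c_d\dot z^2)-\mu(1-\mu)c_d\dot z^2 .$$
Its magnitude is at most $\mu(2-\mu)a_{\max}\le a_{\max}$. With $\theta=z/z(T)$, every straight flight within $\mathcal W$ is therefore admissible.

Set $m=2$ and $\tau=C_2\sqrt L$. Outside the flight, Lemma 2(i) and the choice of step function bound accelerations by $C/C_2^2$ and speeds by $C/C_2$, for every assignment. For large $C_2$, these steps also satisfy (4). Hence
$$T+6\tau\le T^*(\sqrt n)+C\sqrt L .\tag{G.1}$$
Safety and arrival follow from Theorem 2(b).

**Comparison with the optimum.** Each of two opposite corner cells contains at least $(NL/2)^n$ starts and at least that many goals. The probability that no start in the first receives a goal in the second is at most
$$\big(1-(L/2)^n\big)^{(NL/2)^n}\le\exp(-4^{-n}ML^{2n})\le M^{-4^{-n}} .$$
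Outside this event, some agent must cover a distance $d\ge\sqrt n(1-2L)$. By subadditivity,
$$T_{\rm opt}\ge T^*(d)\ge T^*(\sqrt n)-C\sqrt L .\tag{G.2}$$
When all agents arrive, also $T_{\rm opt}\le T+6\tau$. Both claims now follow from (G.1), (G.2), and $L\le2(\log M/M)^{1/(2n)}$. ∎
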